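\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ki}{k_{\infty}}
\newcommand{\kl}{\underline{k}}
\newcommand{\ku}{\overline{k}}
\newcommand{\gl}{\underline{g}}
\newcommand{\gu}{\overline{g}}

\begin{document}

\title{Local and global equilibrium strategies\\ for the biexponential criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Ramsey model with two discount rates, Ekeland, Long and Zhou found an interval of steady states, each supported by an equilibrium strategy defined near it. We show that this result cannot be made global. We take utilities that depend on consumption only, under a single-crossing condition which is automatic when they coincide. Strategies may jump, but must have convergent paths and a continuous value function. Steady states near the upper end of the interval are then supported by global equilibria, and those near the lower end never are. At distance $\varepsilon$ from the lower end, the largest possible domain reaches a distance of exact order $\varepsilon^{3}$ above the steady state. For a common power or logarithmic utility, the surviving steady states form an interval. For logarithmic utility we give an explicit bound on this interval, asymptotically sharp for Cobb--Douglas production. We also construct a smooth concave economy in which no global equilibrium is locally Lipschitz.
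\end{abstract}

\section{Introduction}

A society made of an impatient group and a patient one does not discount the future at a single rate. If the two rates are $\delta_1>\delta_2>0$ and the first group has weight $\lambda\in\,]0,1[$, consumption streams are ranked by:
\begin{equation}
\lambda\int_0^\infty e^{-\delta_1t}u(c(t))\,dt+(1-\lambda)\int_0^\infty e^{-\delta_2t}U(c(t))\,dt, \label{crit}
\end{equation}
and they are chosen under the constraint:
\begin{equation}
\frac{dk}{dt}=f(k)-c. \label{dyn}
\end{equation}
The ranking changes as time passes, so a plan that is optimal today will be abandoned tomorrow. Following Phelps and Pollak \cite{PP}, one looks instead for a feedback $c=\sigma(k)$ from which no generation wishes to deviate.

The best known feature of these equilibria is that they do not determine the long-run capital stock $\ki$. When $u=U$, Karp \cite{Karp} found a whole interval $]\kl,\ku[$ of candidates. It consists of the stocks at which $f'$ lies between the weighted harmonic mean $\gl$ and the weighted arithmetic mean $\gu$ of the two rates. Ekeland and Lazrak \cite{EL} proved, for logarithmic utility, that every candidate is supported by an equilibrium. Ekeland, Long and Zhou \cite{ELZ} proved it for general pairs $(u,U)$. There is a similar indeterminacy in discrete time (see \cite{KS}).

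The strategies of \cite{EL} and \cite{ELZ} come from the center manifold theorem, and are defined on an unspecified neighbourhood of $\ki$. Subgame perfection, however, asks for a rule of conduct at every stock. It is known from differential games that such a requirement can remove solutions (see \cite{Rowat}), and global restrictions have been used for that purpose in numerical work on discrete-time models \cite{MM}. In savings problems with a constant interest rate and a borrowing limit, Cao and Werning \cite{CW} construct global equilibria that may have jumps, and Chatterjee and Eyigungor \cite{CE} show, in discrete time, that jumps can be unavoidable. We know of no earlier result telling which points of $]\kl,\ku[$ are supported globally.

This paper addresses that question, under Inada conditions and a single-crossing hypothesis which always holds when $u=U$. We allow discontinuous strategies, provided that their paths converge and their value function is continuous. Even in this large class, \emph{the local theorem is never true globally}. If $\ki$ is close to $\kl$, no equilibrium supporting $\ki$ can be defined at $\ki+5\Lambda$, where $\Lambda$ is explicit and of order $(\ki-\kl)^3$. The order is exact, since there is a $C^1$ equilibrium on $]0,\ki+\Lambda/7[$. On the other hand, all $\ki<\ku$ close to $\ku$ are supported globally.

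When $u=U$ is a power or a logarithm, there is a threshold $k^*$, strictly between $\kl$ and $\ku$, such that the surviving part of the interval is exactly $[k^*,\ku[$. For the logarithm we bound $k^*$ in closed form. If moreover $f(k)=k^\alpha$, the bound reads:
\[
\frac1{\gl}-\frac1{f'(k^*)}<\frac{1-\alpha}{\alpha}\;\frac{\gu-\gl}{\delta_1\delta_2},
\]
and the ratio of the two sides tends to $1$ as $\alpha\to1$. The surviving fraction of the range $]\gl,\gu[$ of long-run interest rates tends to $0$ as $\alpha\to1$, and to $1$ as $\alpha\to0$. Finally, the jumps cannot be dispensed with. For logarithmic utility and any $\lambda,\delta_1,\delta_2$, there is a smooth concave $f$ for which no global equilibrium is locally Lipschitz. We do not treat utilities that depend on $k$, nor the endpoint $\ki=\ku$.

Section 2 defines equilibria and derives their equations. Section 3 gives a necessary and sufficient condition for global support, in terms of two differential inequalities. Section 4 applies it at both ends of the interval, and Section 5 deals with power and logarithmic utilities.

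\section{The biexponential problem}

\subsection{The data}

The functions $u$, $U$ and $f$ are $C^\infty$ on $]0,\infty[$. Their first derivatives are positive and tend to $\infty$ at $0$ and to $0$ at $\infty$. Their second derivatives are negative, and $f>0$. Subscripts on $u$ are labels, not derivatives:
\[
u_1=\lambda u,\quad u_2=(1-\lambda)U,\quad u_0=u_1+u_2,\quad w=\frac{u_1}{\delta_1}+\frac{u_2}{\delta_2}.
\]
Set $S=\delta_1+\delta_2$ and $P=\delta_1\delta_2$. With all utilities evaluated at $c=f(k)$, define:
\[
\gu=\frac{\delta_1u_1'+\delta_2u_2'}{u_0'},\qquad \gl=\frac{u_0'}{w'},\qquad a=u_0'\,(\gu-f'),\qquad b=w'\,(\gl-f').
\]
Then $\delta_2<\gl(k)<\gu(k)<\delta_1$. We assume throughout:
\begin{center}
(H)\quad $a$ has only one zero $\kl$, $b$ has only one zero $\ku$, and both are simple.
\end{center}
Both functions then change sign from negative to positive, $\kl<\ku$, and $f'<\delta_1$ on $[\kl,\infty[$. Hypothesis (H) holds if $U'/u'$ is non-increasing, because $\gl$ and $\gu$ are then non-decreasing. In particular it holds if $u=U$.

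\subsection{Equilibrium strategies}

\begin{definition}
A \emph{Markov strategy} on an open interval $\Omega\subset\,]0,\infty[$ is a Borel function $\sigma>0$, with $\ln\sigma$ locally bounded, together with absolutely continuous solutions $\mathcal K(t;k)$, $t\ge0$, of $dk/dt=f(k)-\sigma(k)$. We require that $\mathcal K(0;k)=k$, that $\mathcal K(t+s;k)=\mathcal K(t;\mathcal K(s;k))$, and that each path stay in a compact subset of $\Omega$.
\end{definition}

A path that takes the same value twice is periodic from then on. Near a maximum it takes equal values at arbitrarily close times, so it has arbitrarily small periods and is constant from then on. Hence every path is strictly monotone until it stops, if it ever does, and converges. We say that $\sigma$ \emph{supports} $\ki$ if all paths starting in a neighbourhood of $\ki$ converge to $\ki$. Put:
\begin{equation}
V_i(k)=\int_0^\infty e^{-\delta_it}u_i(\sigma(\mathcal K(t;k)))\,dt,\quad V=V_1+V_2,\quad H=\delta_1V_1+\delta_2V_2. \label{Vi}
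\end{equation}
These functions are locally bounded, because $\mathcal K(t;\cdot)$ is non-decreasing.

Suppose that a generation with stock $k$ consumes the constant amount $c$ during a time $\varepsilon$, and leaves the stock $k_\varepsilon$ to successors who apply $\sigma$. Its payoff (\ref{crit}) is:
\begin{equation}
J_\varepsilon(k,c)=V(k_\varepsilon)+\varepsilon\left(u_0(c)-H(k_\varepsilon)\right)+O(\varepsilon^2). \label{dev}
\end{equation}

\begin{definition}
A Markov strategy is an \emph{equilibrium} if $V$ is continuous and
\begin{equation}
\limsup_{\varepsilon\downarrow0}\frac{J_\varepsilon(k,c)-V(k)}{\varepsilon}\le0\quad\text{for all }k\in\Omega,\ c>0. \label{eq}
\end{equation}
It is \emph{global} if $\Omega=\,]0,\infty[$.
\end{definition}

For smooth convergent strategies this is the definition of \cite{ELZ}. Continuity of $V$ is a mild requirement: by (\ref{dev}), a discontinuity would offer some nearby generations a gain that does not vanish with $\varepsilon$. Where $V$ is differentiable and $H$ continuous, (\ref{eq}) reads:
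\begin{equation}
u_0(c)+V'(k)(f(k)-c)\le H(k)\quad\text{for all }c>0. \label{hjb}
\end{equation}
We shall use the following result (\cite{ELZ}, Theorems 10 and 11 of the arXiv version; the slope is computed in the proof of the latter).

\begin{theorem}[Ekeland, Long, Zhou]\label{local}
Every $\ki\in\,]\kl,\ku[$ is supported by a $C^1$ equilibrium defined near $\ki$, with $\sigma'(\ki)=f'(\ki)+s$, where $s=-Pb(\ki)/a(\ki)>0$.
\end{theorem}

\subsection{The equations}

Our unknowns are the rate of dissaving $v=c-f(k)$ and the functions:
\[
Z=w(f)-V,\qquad \mu=H-u_0(f).
\]
Thus $Z(k)$ is what a generation would gain if the stock could be frozen at $k$ forever. Both $Z$ and $\mu$ vanish at rest points. Define:
\begin{align*}
F(k,v)&=u_0(f+v)-u_0(f)-v\,u_0'(f+v),\\
G(k,v)&=-b(k)+u_0'(f)-u_0'(f+v),\\
\Psi(k,v)&=\sum_{i=1}^2\delta_i\left(u_i(f+v)-u_i(f)\right)-u_0'(f)f'v-SF(k,v).
\end{align*}
Since $F_v=-vu_0''(f+v)$, the function $F$ is $v^2$ times a smooth positive function, and is strictly monotone on each side of $v=0$. The function $G$ increases with $v$. By concavity:
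\begin{equation}
\Psi(k,v)\le a(k)v,\qquad \Psi(k,v)=a(k)v+O(v^2). \label{psi}
\end{equation}
The system to be studied is:
\begin{equation}
Z'=G(k,v),\qquad v\mu'=\Psi(k,v)-PZ,\qquad\text{with }\mu=F(k,v). \label{sys}
\end{equation}
It is a regular ODE for $(v,Z)$ where $v\neq0$. For $v\ge0$ we also use $y=\mu^{3/2}$, which turns the second equation into:
\begin{equation}
y'=\theta(k,v)\left(\Psi(k,v)-PZ\right),\qquad\theta=\frac{3\sqrt F}{2v}>0. \label{y}
\end{equation}
The right-hand side is continuous in $(k,y,Z)$ up to $y=0$, and smooth for $y>0$.

\begin{lemma}\label{path}
Consider a non-constant path of an equilibrium, with limit $\ki$, and let $I$ be the open interval between $\ki$ and its starting point. Then $\sigma-f$ agrees almost everywhere on $I$ with a continuous function $v$, and $v$ and $Z$ tend to $0$ at $\ki$. On $I$ we have $\mu=F(k,v)$ and $Z'=G(k,v)$. Where $v\ne0$, (\ref{sys}) holds. Where $v=0$, we have $Z=0$.
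\end{lemma}

\begin{proof}
Write $k(t)$ for the path, $c(t)=\sigma(k(t))$ and $v(t)=c(t)-f(k(t))$. The functions $V_i(k(t))$ are Lipschitz, and for almost all $t>0$:
\begin{equation}
\frac{dk}{dt}=-v(t),\qquad\frac d{dt}V_i(k(t))=\delta_iV_i-u_i(c(t)). \label{dVi}
\end{equation}
Fix such a $t$. If $v(t)\ne0$, then $V$ is differentiable and $H$ is continuous at $k(t)$. So (\ref{hjb}) holds, with equality at $c(t)$ by (\ref{dVi}). This gives $V'=u_0'(c(t))$ and $\mu=F(k,v)$.

If $v(t)=0$, then $\frac d{dt}V(k(t))=\mu$, and $\mu\ge0$ by (\ref{eq}) with $c=f(k(t))$. Were $\mu$ positive, $V$ would increase with infinite slope in the direction of motion. Any deviation in that direction would then violate (\ref{eq}). So $\mu=F(k,v)$ again.

Now $v(t)$ does not change sign, and $(k(t),c(t))$ stays in a compact set. Inverting $\mu=F(k,v)$, we see that $v(t)$ agrees almost everywhere with a uniformly continuous function. Being integrable, this function tends to $0$. Hence $V_i(k(t))\to u_i(f(\ki))/\delta_i$ and $Z\to0$. Moreover $k(t)$ and $V_i(k(t))$ are $C^1$. Using $\delta_i^2=S\delta_i-P$ in (\ref{dVi}), we get:
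\[
\frac{dZ}{dt}=-vG(k,v),\qquad\frac{d\mu}{dt}=PZ-\Psi(k,v).
\]
The equations follow by changing the variable to $k$. At a zero of $v$ in $I$, the function $\mu$ has a minimum, so $Z=0$.
\end{proof}

Conversely, let $(v,Z)$ solve (\ref{sys}) on an open interval with endpoint $k_1>0$. Suppose that $v$ has the sign of $k-k_1$, and that $v,Z\to0$ at $k_1$. Take $\sigma=f+v$, and stop the paths if they reach $k_1$. Define $V_1,V_2$ by the linear relations $V=w(f)-Z$ and $H=u_0(f)+\mu$, and put $p_i=V_i'$. Reversing the computation above gives:
\begin{equation}
p:=p_1+p_2=u_0'(\sigma),\qquad -vp_i=\delta_iV_i-u_i(\sigma). \label{pi}
\end{equation}
Integration along paths shows that these $V_i$ are the functions (\ref{Vi}). Inequality (\ref{hjb}) follows from (\ref{pi}) and concavity. Differentiating (\ref{pi}), we also get:
\begin{equation}
-vp_i'=(\delta_i-f')p_i+\sigma'\,(p_i-u_i'(\sigma)),\qquad -vp'=E:=\sum_{i=1}^2(\delta_i-f')p_i. \label{euler}
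\end{equation}

\begin{lemma}\label{bound}
For such a solution on a bounded interval $]k_1,k_2[$, with $v>0$, we have
$u_0'(\sigma(k))>e^{-S(k-k_1)}u_0'(f(k_2)+1)$. In particular $v$ is bounded, and $y$ and $Z$ are Lipschitz.
\end{lemma}

\begin{proof}
The inequality holds near $k_1$. At a first point $k$ of equality we would have $v\ge1$, $p'\le-Sp$, and $\sigma(k)=\max_{[k_1,k]}\sigma$. The last property gives $\delta_iV_i\le u_i(\sigma)$, so $p_i\geq0$. Then (\ref{euler}) yields $-p'\le\delta_1p$, a contradiction.
\end{proof}

\begin{lemma}\label{up}
If a non-constant increasing path of a Markov strategy starts at $k_0$, with $f'(k_0)\le\delta_1$ and $\mu(k_0)\ge0$, then $Z(k_0)<0$. In an equilibrium, no non-constant increasing path has its limit above $\ku$.
\end{lemma}

\begin{proof}
Set $W_i=\delta_iV_i(k_0)-u_i(f(k_0))$. Concavity and an integration by parts give:
\[
W_1\le\delta_1u_1'(f(k_0))\int_0^\infty e^{-\delta_1t}\left[f(k(t))-f(k_0)-\delta_1(k(t)-k_0)\right]dt<0.
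\]
As $W_1+W_2=\mu\ge0$ and $\delta_1>\delta_2$, we get $-Z=W_1/\delta_1+W_2/\delta_2>0$.

If the limit of an equilibrium path were above $\ku$, Lemma \ref{path} would give $Z'\le-b<0$ just below it, hence $Z>0$ there. This contradicts the first part.
\end{proof}

\section{The continuation problem}

\subsection{Arcs and barriers}

\begin{definition}
Let $\ki<\ku$. An \emph{arc} at $\ki$ is a pair $(v,Z)$, continuous on some $[\ki,\kappa[$ and zero at $\ki$, whose components are $C^1$, positive, and satisfy (\ref{sys}) on $]\ki,\kappa[$. A \emph{barrier} is defined in the same way, with (\ref{sys}) replaced by:
\begin{equation}
Z'\ge G(k,v),\qquad v\mu'\le\Psi(k,v)-PZ,\qquad\text{with }\mu=F(k,v). \label{bar}
\end{equation}
An arc or a barrier is \emph{complete} if $\kappa=\infty$ or $Z(\kappa-)=0$. It is \emph{slow} if
$\limsup_{k\downarrow\ki}\mu(k)/(k-\ki)<a(\ki)$.
\end{definition}

From now on $x=k-\ki$. Since $Z'\ge-b$, completeness implies $\kappa>\ku$.

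\begin{lemma}\label{short}
Let an arc be defined on $[\ki,\ki+d]$. Suppose that along it $a\le a_0$, $-b\ge b_0$ and $F\ge q_0v^2/2$, with positive constants. Then:
\[
d\le\frac92\,\frac{a_0^3}{q_0P^2b_0^2}.
\]
In particular, there is no arc at any $\ki\le\kl$.
\end{lemma}

\begin{proof}
By (\ref{psi}), $\mu'\le a_0-PZ/v$. Thus $\mu\le a_0x$ and $v\le\sqrt{2a_0x/q_0}$, while $Z\ge b_0x$. Substituting these bounds and integrating:
\[
0<\mu(\ki+d)\le a_0d-\frac23Pb_0\sqrt{\frac{q_0}{2a_0}}\;d^{3/2}.
\]
This is the estimate. If $\ki\le\kl$, we may take $a_0=Cd$ for small $d$. Then $d\le C'd^3$, which is absurd.
\end{proof}

\begin{proposition}\label{nec}
If an equilibrium on $\Omega$ supports $\ki$, then $\kl<\ki\le\ku$. If $\ki<\ku$, there is an arc at $\ki$ which is complete or has $\kappa=\sup\Omega$.
\end{proposition}

\begin{proof}
Lemma \ref{up} gives $\ki\le\ku$. Let $\ki<\ku$. By Lemma \ref{path}, $Z'\ge-b>0$ just above $\ki$, so $Z>0$ and $v>0$ there. We have found an arc, and therefore $\ki>\kl$.

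Let $]\ki,\kappa[\,\subset\Omega$ be the largest interval on which $Z>0$. Taking $c=f(k)$ in (\ref{eq}) shows that $\mu\ge0$ everywhere. A path starting in $]\ki,\kappa[$ is not constant, because $Z\neq0$, and not increasing, by Lemma \ref{up}. So it decreases to a zero of $Z$, which must be $\ki$. By Lemma \ref{path}, $(v,Z)$ is an arc on $[\ki,\kappa[$. If $\kappa<\sup\Omega$, then $Z(\kappa)=0$ by continuity.
\end{proof}

\subsection{From barriers to arcs}

The system becomes order-preserving if $Z$ is integrated from the left and $v$ from the right. We can then use the classical monotone iteration of nonlinear eigenvalue problems (see \cite{KC}), here with a free right endpoint.

\begin{proposition}\label{iter}
Let $(\hat v,\hat Z)$ be a barrier on $[\ki,\hat\kappa[$. There is an arc $(v,Z)$ on some $[\ki,\kappa[$, with $\kappa\le\hat\kappa$, $v\le\hat v$ and $Z\le\hat Z$, such that $\kappa=\hat\kappa$ or $Z(\kappa-)=0$. If the barrier is complete, or slow, so is the arc.
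\end{proposition}

\begin{proof}
\textbf{Step 1: Solving for $v$.} Take $d\in\,]\ki,\hat\kappa[$ and a continuous $Y$ on $[\ki,d]$, with $0<Y\le\hat Z$ in the interior. Solve $y'=\theta(\Psi-PY)$ leftwards from $y(d)=\eta$, where $0<\eta<\hat y(d)$ and $\hat y=F(k,\hat v)^{3/2}$. By (\ref{bar}) and the comparison theorem, $y\le\hat y$. The solution cannot reach $0$ in $]\ki,d[$, since $y'=-\theta PY<0$ at such a point.

As $\eta\downarrow0$, these solutions decrease to a non-negative solution with $y(d)=0$. It is positive on $]\ki,d[$ for the same reason. Call $T(Y,d)$ the corresponding function $v$, extended by $0$ beyond $d$. Then $T(Y,d)\le\hat v$.

The map $T$ is non-decreasing in $(Y,d)$. For equal endpoints, compare the solutions with the same $\eta$. For $d<d'$, the solution on the longer interval is positive at $d$, so it dominates those on the shorter one when $\eta$ is small.

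\textbf{Step 2: Iterating.} Choose $d_n\in\,]\ki,\hat\kappa[$ increasing to $\hat\kappa$, and set $v_0=0$. Given $v_n$, put:
\[
Z_n(k)=\int_{\ki}^kG(\xi,v_n(\xi))\,d\xi .
\]
This is positive just above $\ki$. Let $\kappa_n$ be the smaller of $d_n$ and the first zero of $Z_n$ above $\ki$, and let $v_{n+1}=T(Z_n,\kappa_n)$. By induction, $v_n$, $Z_n$ and $\kappa_n$ are non-decreasing in $n$, and are bounded by $\hat v$, $\hat Z$ and $\hat\kappa$. Call their limits $v$, $Z$ and $\kappa$.

By dominated convergence in the integrated equations, $(v,Z)$ solves (\ref{sys}) on $]\ki,\kappa[$. Both components are positive there, and they vanish at $\ki$ because the barrier does. If $\kappa<\hat\kappa$, then $Z_n(\kappa_n)=0$ for large $n$, and $Z_n\to Z$ uniformly on $[\ki,\kappa]$. Hence $Z(\kappa)=0$. The last assertion follows from the bounds.
\end{proof}

\begin{lemma}\label{slow}
On a slow arc, $v$ is $C^1$ up to $\ki$, with $v'(\ki)=s$.
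\end{lemma}

\begin{proof}
Write $v=xR$ and $Z=xY$, so that $Y\to-b(\ki)$ as $x\to0$. Since $F_k=O(v^2)$, the second equation in (\ref{sys}) takes the form:
\[
x^2R^2R'=\Theta(x,R):=\frac{a(k)R-PY(x)}{|u_0''(f+xR)|}+xR^2\rho(x,R),
\]
with $\rho$ smooth. Here $\Theta(0,R)$ is a positive multiple of $R-s$. For small $x$, each level other than $s$ can therefore be crossed in one direction only, and $R$ has a limit in $[0,\infty]$. An infinite limit would give $Z/v\to0$ and $\mu'\to a(\ki)$, which is excluded. A finite limit other than $s$ would give $x^2(R^3)'$ a non-zero limit, which is impossible for a bounded $R$. So $R\to s$.

It follows that $Z'=-b(\ki)+O(x)$, so $Y'$ is bounded. The function $D(x)=\Theta(x,R(x))$ then satisfies $D'=\omega D+O(1)$, where $\omega=\Theta_R/(xR)^2\ge c/x^2$ on some $]0,x_0]$. Integrating from $x_0$:
\[
|D(x)|\le Ce^{-c/x}+C\int_x^{x_0}e^{-c(1/x-1/t)}\,dt=O(x^2).
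\]
Thus $R'$ is bounded, and $v'=R+xR'\to s$.
\end{proof}

\subsection{The existence of global equilibrium strategies}

There is no obstruction below the steady state.

\begin{proposition}\label{left}
Every arc on $[\ki,\kappa[$ is part of an equilibrium on $]0,\kappa[$, all of whose paths converge to $\ki$. If the arc is slow, this equilibrium is $C^1$.
\end{proposition}

\begin{proof}
By Lemma \ref{short}, $\ki\in\,]\kl,\ku[$. Take the left half of the equilibrium of Theorem \ref{local}. Continue it as a solution of (\ref{sys}) to the largest interval $]k_0,\ki[$ on which $v<0$, $\sigma>0$ and $\sigma'>0$. Consumption increases along paths, so $0<p_i<p$ by (\ref{pi}). Suppose that $k_0>0$. As $\sigma$ is monotone, $v(k_0+)$ exists.

\textbf{First case:} $v(k_0+)<0$. By (\ref{euler}), $|p'|\le Cp$ near $k_0$. So $\sigma(k_0+)>0$, the solution continues through $k_0$, and we must have $\sigma'(k_0)=0$. At $k_0$, (\ref{euler}) gives $E=0$ and:
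\[
|v|E'=\sum_i(\delta_i-f')^2p_i-f''|v|p>0.
\]
But $E=|v|p'<0$ to the right of $k_0$, a contradiction.

\textbf{Second case:} $v(k_0+)=0$. Then $p$ is bounded. Also $|v|\le f(k)-f(k_0)$, so $1/|v|$ is not integrable at $k_0$. Since $|v|p'\le(\delta_1-f')p$, this forces $f'(k_0)\le\delta_1$. By (\ref{pi}), $\delta_iV_i-u_i(\sigma)\to0$, so $Z(k_0+)=0$. As $Z'\to-b(k_0)>0$, we get $Z>0$ just above $k_0$, contrary to Lemma \ref{up}.

Hence $k_0=0$. Joining this solution to the arc gives a strategy for which $V$ is $C^1$, $H$ is continuous and (\ref{hjb}) holds. For a slow arc, the two slopes of $\sigma$ at $\ki$ agree by Lemma \ref{slow}.
\end{proof}

\begin{theorem}\label{criterion}
For $\ki\in\,]\kl,\ku[$, the following are equivalent:
\begin{itemize}
\item[(i)] $\ki$ is supported by a global equilibrium;
\item[(ii)] there is a complete arc at $\ki$;
\item[(iii)] there is a complete barrier at $\ki$.
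\end{itemize}
If the barrier is slow, the equilibrium can be chosen $C^1$ on the basin of attraction of $\ki$, and this basin contains $]0,\ku]$.
\end{theorem}

\begin{proof}
In view of Propositions \ref{nec}, \ref{iter} and \ref{left}, it only remains to extend the equilibrium beyond the end $k_1=\kappa$ of a complete arc, when $\ku<k_1<\infty$. We make $k_1$ a rest point and start again from it, a device we borrow from \cite{CW}.

Extend (\ref{y}) and $Z'=G$ to $y<0$ by setting $v=0$ there. Peano's theorem gives a maximal solution to the right of $k_1$ with $y(k_1)=Z(k_1)=0$. It has $Z'(k_1)=-b(k_1)<0$. Let $]k_1,k_2[$ be the largest interval on which $Z<0$. There $y'>0$ wherever $y\le0$, so in fact $y>0$. By Lemma \ref{bound}, either $k_2=\infty$ or $Z(k_2-)=0$. In the second case we repeat the construction from $k_2$, and so on.

The points $k_n$ cannot converge to a finite $k'$. Otherwise, by Lemma \ref{bound}, $y$ would tend to $0$ uniformly on $]k_n,k_{n+1}[$. Then $Z'$ would be close to $-b(k')<0$ there, and $Z$ could not return to $0$.

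Set $\sigma=f+v$ on each $[k_n,k_{n+1}[$, and stop the paths at $k_n$. Then $Z$ is continuous, and so is $V$. Away from the $k_n$, (\ref{hjb}) holds. At $k_n$, the functions $V'$ and $H$ have limits on each side, and these satisfy (\ref{hjb}). By (\ref{dev}), this gives (\ref{eq}) for $c\ne f(k_n)$. For $c=f(k_n)$ the gain is zero.
\end{proof}

\section{The two ends of the interval}

Define:
\[
\Lambda=\frac{a(\ki)^3}{P^2\,b(\ki)^2\,|u_0''(f(\ki))|}.
\]
By (H), $\Lambda/(\ki-\kl)^3$ has a positive limit as $\ki\downarrow\kl$.

\begin{theorem}\label{cubic}
Let $\ki>\kl$ be close enough to $\kl$. No equilibrium whose domain contains $\ki+5\Lambda$ supports $\ki$. Some $C^1$ equilibrium on $]0,\ki+\Lambda/7[$ does.
\end{theorem}

\begin{proof}
Let $\ki\downarrow\kl$, and write $\beta=-b(\ki)$ and $q=|u_0''(f(\ki))|$. Since $\Lambda=o(a(\ki))$, we have $a(k)\sim a(\ki)$ and $-b(k)\sim\beta$, uniformly for $0\le x\le5\Lambda$.

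Suppose that an equilibrium of the first kind exists. As $\ki+5\Lambda<\ku$, Proposition \ref{nec} gives an arc defined on $[\ki,\ki+5\Lambda]$. Along it $\mu'\le a$, so $v\to0$ uniformly and $F\sim qv^2/2$. Lemma \ref{short} then gives $5\Lambda\le(\frac92+o(1))\Lambda$, which is false.

For the second assertion, take $\hat v=\frac32sx$ and $\hat Z=\int_{\ki}^kG(\xi,\hat v)\,d\xi$ for $0\le x<\Lambda/7$. Then $\hat v=O(a(\ki)^2)$. Using $a(\ki)s=P\beta$ and $qs^3=P\beta/\Lambda$, we find, uniformly in $x$:
\[
\Psi(k,\hat v)-P\hat Z\sim\frac12P\beta x,\qquad
\hat v\hat\mu'\sim q\hat v^2\hat v'=\frac{27}8\frac x\Lambda P\beta x\le\frac{27}{56}P\beta x.
\]
So $(\hat v,\hat Z)$ is a slow barrier. The arc given by Proposition \ref{iter} has the same domain, because its $Z$ cannot vanish before $\ku$. Proposition \ref{left} concludes the proof.
\end{proof}

Let $\mathcal G$ be the set of points of $]\kl,\ku[$ that are supported by a global equilibrium.

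\begin{theorem}\label{G}
The set $\mathcal G$ is relatively closed in $]\kl,\ku[$. For some $\eta>0$, it contains $]\ku-\eta,\ku[$ and does not meet $]\kl,\kl+\eta[$.
\end{theorem}

\begin{proof}
The last statement follows from Theorem \ref{cubic}.

Let $\ki\uparrow\ku$, so that $\beta=-b(\ki)\to0$. By (H) there are constants $c_0,C>0$ such that $G(k,v)\le\beta-c_0x+Cv$ for $k\geq\ki$ near $\ku$ and small $v\geq0$. Take $\hat v=c_0x/(2C)$ and $\hat Z=\int_{\ki}^kG(\xi,\hat v)\,d\xi$. Then $\hat Z\le\beta x-c_0x^2/4$, so $\hat Z$ has a first positive zero at some $x\le4\beta/c_0$. Up to that zero, for small $\beta$:
\[
\Psi(k,\hat v)-\hat v\hat\mu'=(a(\ku)+o(1))\,\hat v\ge P\beta x\ge P\hat Z.
\]
This is a complete slow barrier, and $\ki\in\mathcal G$.

Finally, let points of $\mathcal G$ converge to $\ki\in\,]\kl,\ku[$, and take complete arcs at these points. By Lemma \ref{bound}, their functions $y$ and $Z$ are uniformly Lipschitz on bounded intervals. Along a subsequence, their right endpoints converge to some $\kappa\in[\ku,\infty]$, and the arcs converge to a non-negative $C^1$ solution $(y,Z)$ on $[\ki,\kappa[$. It vanishes at $\ki$, and $Z(\kappa-)=0$ if $\kappa<\infty$. We have $Z>0$ on $]\ki,\ku[$. By (\ref{y}), $y$ cannot vanish where $Z>0$. Cutting the solution at the first zero of $Z$ above $\ki$, if there is one, we obtain a complete arc.
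\end{proof}

\section{Power and logarithmic utilities}

\subsection{The threshold}

Suppose now that $u=U=c^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, to be read as $\ln c$ if $\gamma=1$. Then $\gl$ and $\gu$ are constants, and $S-\gu=P/\gl$. Introduce the variables:
\[
\ell=\int\frac{dk}{f(k)},\qquad r(\ell)=f'(k),\qquad\nu=\frac vf,\qquad z=\frac Z{f^{1-\gamma}}.
\]
The function $r$ is decreasing, and $\ell\to\infty$ with $k$. We have $\mu=f^{1-\gamma}m(\nu)$, where $m(\nu)=u(1+\nu)-u(1)-\nu u'(1+\nu)$. With a dot for $d/d\ell$, the system becomes:
\begin{align}
\dot z&=r\left[1/\gl-(1-\gamma)z\right]-(1+\nu)^{-\gamma}, \label{z}\\
\nu\dot m&=\gu\left(u(1+\nu)-u(1)\right)-Sm-Pz-r\nu\left[1+(1-\gamma)m\right]. \label{m}
\end{align}

\begin{theorem}\label{interval}
For these utilities, $\mathcal G=[k^*,\ku[$ for some $k^*$ with $\kl<k^*<\ku$. Every $\ki\in\,]k^*,\ku[$ is supported by a global equilibrium that is $C^1$ on the basin of $\ki$.
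\end{theorem}

\begin{proof}
Take a complete arc starting at $\ell_\infty$. The square brackets in (\ref{z}) and (\ref{m}) are positive along it. This is clear if $\gamma=1$. Otherwise they equal $(1-\gamma)V/f^{1-\gamma}$ and $(1-\gamma)H/f^{1-\gamma}$, and $(1-\gamma)u>0$.

Let $\tau>0$ be such that $\ell_\infty+\tau$ corresponds to a stock below $\ku$. Since $r(\ell-\tau)>r(\ell)$, the translate $(\nu,z)(\ell-\tau)$ satisfies (\ref{z}) with $\ge$ and (\ref{m}) with $\le$. It is therefore a complete barrier at $\ell_\infty+\tau$. It is slow, because $\mu'\le a$ on the original arc gives:
\[
\limsup_{\ell\downarrow\ell_\infty}\frac{m}{\ell-\ell_\infty}\le\gu-r(\ell_\infty)<\gu-r(\ell_\infty+\tau).
\]
Theorems \ref{criterion} and \ref{G} now give the result.
\end{proof}

\subsection{An explicit bound}

In the rest of the paper $u=U=\ln c$. Set $B=1-r/\gl$. The equations are:
\begin{equation}
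\dot z=\frac\nu{1+\nu}-B,\qquad \nu\dot m=\psi_r(\nu)-Pz,\qquad\psi_r(\nu)=\frac{\gu\nu}{1+\nu}-r\nu-\frac P{\gl}m(\nu). \label{log}
\end{equation}
Define a length of time by:
\[
L=\frac{\gu-\gl}{\delta_1\delta_2}.
\]

\begin{theorem}\label{explicit}
Let $u=U=\ln c$ and $\ki\in\mathcal G$. Let $k^0(t)$ be the solution of (\ref{dyn}) with $c=0$ and $k^0(0)=\ki$. Then:
\begin{equation}
\int_0^\infty e^{-t}f'\left(k^0(Lt)\right)dt<\gl. \label{test}
\end{equation}
\end{theorem}

The local theory asks that the marginal product at $\ki$ be below the arithmetic mean $\gu$. Global support also asks that its average along the path of zero consumption be below the harmonic mean $\gl$.

\medskip
\begin{proof}
Take a complete arc, and put:
\[
N(\nu)=PL-\gl\,\nu,\qquad Q(\nu)=\int_0^\nu\frac{\xi m'(\xi)}{N(\xi)}\,d\xi.
\]
Let $]\ell_\infty,\ell_1[$ be the largest interval on which the arc is defined and $N>0$. On it $Q>0$, and $Q\to\infty$ if $N\to0$. Use the variable $t=\int_{\ell_\infty}^\ell P/N$, which satisfies $\ell-\ell_\infty\le Lt$. Since
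\[
\psi_r(\nu)=\frac{N\nu}{1+\nu}+\gl B\nu-\frac P{\gl}m,
\]
equations (\ref{log}) give the identity:
\[
\frac d{dt}\left[e^{-t}(z-Q)\right]=e^{-t}\left(Q+\frac m{\gl}-LB(\ell)\right).
\]
As $B$ is increasing, $B(\ell)\le B(\ell_\infty+Lt)$.

Suppose that (\ref{test}) fails, that is, $\int_0^\infty e^{-t}B(\ell_\infty+Lt)\,dt\le0$. All the partial integrals are then non-positive, again because $B$ increases. Fix a small $t_0>0$. Integrating the identity, we find $c>0$ such that:
\[
z-Q\ge ce^t\quad\text{for }t\ge t_0.
\]
But $\dot z\le r(\ell_\infty)/\gl$, so $z\le Ct$. It follows that $t$, $\ell$, $z$ and $Q$ are all bounded. So $\ell_1$ is finite and $N$ stays away from $0$, which means that $\ell_1$ is the end of the arc. As $z\ge c$ near $\ell_1$, the arc is not complete, a contradiction.
\end{proof}

\subsection{Two examples}

\textbf{Example 1: $f(k)=k^\alpha$, with $0<\alpha<1$.}

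\begin{proposition}
For logarithmic utility and this production function:
\begin{equation}
\frac1{\gl}-\frac1{f'(k^*)}<\frac{1-\alpha}\alpha L. \label{cd}
\end{equation}
As $\alpha\to1$, the ratio of the two sides tends to $1$, and $\ku/k^*\to e^{\gl L}$ although $\ku/\kl\to\infty$. As $\alpha\to0$, we have $f'(k^*)\to\gu$.
\end{proposition}

For instance, let $\lambda=1/2$, $\delta_1=6\%$, $\delta_2=2\%$ and $\alpha=3/4$. Every long-run interest rate between $3\%$ and $4\%$ is supported locally, but none above $3.28\%$ is supported globally.

\medskip
\begin{proof}
Take $\ell=k^{1-\alpha}/(1-\alpha)$, so that $r=n/\ell$ with $n=\alpha/(1-\alpha)$. Let $\ell^*$ and $\bar\ell=n/\gl$ correspond to $k^*$ and $\ku$. As $r$ is convex, (\ref{test}) and Jensen's inequality give $r(\ell^*+L)<r(\bar\ell)$. So $\bar\ell-\ell^*<L$, which is (\ref{cd}).

For the limits we build complete barriers. We write $\tau=\ell-\ell_\infty$, take $\hat\nu$ linear in $\tau$, and define $\hat z$ by the first equation in (\ref{log}), up to its first positive zero. The inequality to be checked is $P\hat z\le\psi_r(\hat\nu)-\hat\nu\,dm(\hat\nu)/d\ell$.

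Let $\alpha\to1$, so that $\varepsilon=1/\bar\ell\to0$. Fix $0<d<L$ and $d/L<\vartheta<1$. Take $\ell_\infty=\bar\ell-d$ and $\hat\nu=\varepsilon\vartheta\tau$. For bounded $\tau$ we have $B=\varepsilon(\tau-d)+O(\varepsilon^2)$, and:
\[
\hat z=\varepsilon\tau\left(d-\tfrac12(1-\vartheta)\tau+O(\varepsilon)\right).
\]
So $\hat z$ vanishes at a bounded $\tau$. The right-hand side of the inequality is $\varepsilon\tau(PL\vartheta+O(\varepsilon))$, which exceeds $P\hat z$. Hence $\bar\ell-\ell^*\to L$, and $\ln(\ku/k^*)=\ln(\bar\ell/\ell^*)/(1-\alpha)\to\gl L$. On the other hand $\ln(\ku/\kl)=\ln(\gu/\gl)/(1-\alpha)$.

Let $\alpha\to0$. Fix $r_0\in\,]\gl,\gu[$, and take $\ell_\infty=n/r_0$ and $\hat\nu=\vartheta\tau$, where $\vartheta(\gu-r_0)>P(r_0/\gl-1)$. Then:
\[
\hat z\le\frac{\vartheta\tau^2}2-\tau+\frac n{\gl}\ln\left(1+\frac{r_0\tau}n\right),
\]
so $\hat z$ vanishes at some $\tau=O(n)$. Until then $\hat z\le(r_0/\gl-1+o(1))\tau$, while the right-hand side is at least $(\gu-r_0-o(1))\vartheta\tau$. Thus $f'(k^*)\ge r_0$ for small $\alpha$.
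\end{proof}

\textbf{Example 2: An economy with no smooth global equilibrium.}

Global equilibria always exist, by Theorem \ref{G}, but those we built may jump above $\ku$. This cannot always be avoided by a choice of smooth strategy.

\begin{theorem}\label{none}
Let $u=U=\ln c$. For every $\lambda\in\,]0,1[$ and $\delta_1>\delta_2>0$, there is a production function $f$, satisfying the assumptions of Section 2, for which no global equilibrium is locally Lipschitz.
\end{theorem}

\begin{proof}
Let $A=(1-B_0)\gl$, where the small number $B_0>0$ will be fixed in Step 3. For large $n$, choose $f_n$ as in Section 2 with:
\[
f_n(1)=2\gu,\qquad f_n'(1)=\gu,\qquad|f_n'-A|\le\frac1n\ \text{ on }\left[1+\frac1n,\,n\right].
\]
Then $\kl=1$ and $\ku\le1+1/n$. Suppose that infinitely many $f_n$ admit a locally Lipschitz global equilibrium.

\textbf{Step 1: The shape of a Lipschitz equilibrium.} By Lemma \ref{up}, $v\ge0$ above $\ku$. No non-constant decreasing path has a limit $k_1>\ku$. Indeed, we would have $Z<0$ just above $k_1$, hence $\mu'\ge\Psi/v\to a(k_1)>0$, whereas $\mu=O(v^2)=O((k-k_1)^2)$.

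So if some $k_1>\ku$ were a rest point, all larger stocks would be rest points too. There $V=w(f)$ and $H=u_0(f)$, and (\ref{hjb}) would give $b=0$, which is false. Hence $v>0$ above $\ku$, and the paths starting there have a common limit $\ki\le\ku$. By Lemma \ref{path}, (\ref{sys}) holds on $]\ki,\infty[$, with $v>0$ and zero initial values. By Lemma \ref{short}, $\ki>1$.

\textbf{Step 2: Passing to the limit.} Put the origin of $\ell$ at $\ki$. Then $0<r_n\le\gu$, and $r_n(\ell)\to A$ for each $\ell>0$. By Lemma \ref{bound}, the $\nu_n$ are uniformly bounded on bounded intervals. Now write $y=m^{3/2}$ and $\theta=3\sqrt m/(2\nu)$. Ascoli's theorem gives a $C^1$ solution on $[0,\infty[$ of:
\begin{equation}
\dot z=\frac\nu{1+\nu}-B_0,\qquad\dot y=\theta(\nu)\left(\psi_A(\nu)-Pz\right), \label{auto}
\end{equation}
with $y\ge0$ and $y(0)=z(0)=0$. We show that no such solution exists.

\textbf{Step 3: An energy.} Since $A<\gl<\gu$, there is $\nu_1>0$, independent of $B_0$, such that $\psi_A$ is increasing on $[0,\nu_1]$. Set $\nu_0=B_0/(1-B_0)$, $\psi_0=\psi_A(\nu_0)$, and:
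\[
\Gamma(\nu)=\int_{\nu_0}^\nu\left(\frac\xi{1+\xi}-B_0\right)\xi m'(\xi)\,d\xi,\qquad
\mathcal E=\Gamma(\nu)+\frac{(Pz-\psi_0)^2}{2P}.
\]
The function $\Gamma$ is $C^1$ in the variable $y$, and along (\ref{auto}):
\[
\dot{\mathcal E}=\left(\frac\nu{1+\nu}-B_0\right)\left(\psi_A(\nu)-\psi_0\right).
\]
As $B_0\to0$, the initial value $\mathcal E(0)$ tends to $0$, while $\Gamma(\nu_1)$ has a positive limit. Fix $B_0$ so that $\nu_0<\nu_1$ and $\mathcal E(0)<\Gamma(\nu_1)$. Then $\dot{\mathcal E}(0)>0$, and $\dot{\mathcal E}\ge0$ whenever $\mathcal E\le\Gamma(\nu_1)$. So $\mathcal E(\ell)>\mathcal E(0)>0$ for all $\ell>0$. Since $\Gamma\le\Gamma(0)$ on $[0,\nu_0]$, we conclude that for $\ell>0$:
\begin{equation}
\nu\le\nu_0\ \Longrightarrow\ z<0\ \text{ or }\ Pz>2\psi_0. \label{alt}
\end{equation}

\textbf{Step 4: The contradiction.} Suppose that the second alternative in (\ref{alt}) occurs. Then $\dot y\le-\psi_0\min_{[0,\nu_0]}\theta<0$. This situation persists, because $\nu$ decreases and $z$ cannot cross the gap in (\ref{alt}). So $y$ becomes negative, which is impossible.

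Therefore $z<0$ and $\dot y>\theta\psi_A(\nu)\ge0$ whenever $\ell>0$ and $\nu\le\nu_0$. It follows that $\nu$ passes $\nu_0$ and never returns to it. From then on $z$ increases.

If $z\to\infty$, then $\nu\dot m\le\gu-Pz\to-\infty$. This is impossible, since $\nu\dot m$ is the derivative of the non-negative quantity $\int_0^\nu\xi m'(\xi)\,d\xi$.

If $z$ is bounded, so is $\nu$, because $\psi_A\to-\infty$, and so is $\dot\nu$ for large $\ell$. As $\dot z$ is integrable, $\nu\to\nu_0$. Then $\dot y$ has a limit, which must be $0$, so that $Pz\to\psi_0$. Hence $\mathcal E\to0$, contrary to Step 3.

Thus $f=f_n$ has the required property for all large $n$.
\end{proof}

\end{document}
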